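# Which Rank Does Bilevel Low-Rank Adaptation Select? An Arcsine Law and an $n^{1/7}$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel low-rank adaptation fits the factors of an adapter on one half of the data and their weights, under an $\ell_1$ budget, on the other half. The weights that survive define the rank. We determine the distribution of this rank for an $n\times n$ layer with a true update of rank $k$, Gaussian noise, and initial rank $r$. Below an explicit critical budget, no spurious component is kept. Above it, and in particular whenever the true update is feasible, the answer depends on how the factors are normalized. With orthonormal columns, the number of spurious components follows the discrete arcsine law on $\{0,\dots,r-k\}$, however large the sample. With unit-norm columns, it is of order $\min(r-k,n^{1/7})$, and we identify its limit law as the maximizer of an explicit Brownian functional. We also show that a floor on the weights restores consistency for orthonormal columns, and that spurious ranks occur in general smooth networks.

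## 1 Introduction

Low-rank adaptation (Hu et al., 2022) fine-tunes a frozen layer by adding a low-rank matrix, and its cost is governed by the rank. The dEBORA method of Zangrando et al. (2025) learns this rank. It writes the adapter as $\sum_{i\le r}s_iu_iv_i^\top$, trains the vectors in a lower-level problem, and trains the weights $s$ over a simplex in an upper-level problem. The vectors may be unconstrained, of unit norm (oblique), or orthonormal (Stiefel).

The analysis of dEBORA concerns convergence to a stationary point and identification of the face of the simplex that contains it. We ask which face this is. *If the data come from an update of rank $k$, what is the rank of the bilevel solution?*

One might expect the answer to be $k$, since a direction fitted to noise on one half of the data is useless on the other. However, the lower level can reassign directions to weights, so the upper level cannot discard noise directions one at a time. For Stiefel factors it can only choose where to cut an ordered list, and it cuts at the maximum of a driftless random walk. For oblique factors it must also preserve the gaps between the singular values it keeps. The competition between the walk and these gaps produces the exponent $1/7$.

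For wide layers and budgets above the critical value, the outcome is as follows, with $m=r-k$.

| Factors | Lower-level operation | Spurious components |
|---|---|---|
| Unconstrained | truncation | none, but the hypergradient vanishes on $\{s>0\}$ |
| Oblique | weighted soft thresholding | order $\min(m,n^{1/7})$ (Theorem 6.1) |
| Stiefel | sorting | arcsine law with mean $m/2$ (Theorem 5.2) |

Section 2 discusses earlier work, Section 3 states the model, and Section 4 solves the lower level. Sections 5 and 6 give the two limit laws. Section 7 treats small budgets and general networks, and Section 8 concludes. Proofs are in the appendices.

## 2 Related Work

**Rank-Adaptive Fine-Tuning.** AdaLoRA (Zhang et al., 2023) prunes components by importance scores. BiLoRA (Qiang et al., 2024) trains singular vectors and singular values on separate splits, and dEBORA uses the simplex and manifold constraints studied here. Recent statistical work bounds the risk at a prescribed rank (Arunan J, 2026), tests components along the optimizer trajectory (Gao & Tan, 2026), or calibrates the rank of a trained adapter (Ahnouch & Elaachak, 2026). We know of no earlier result on the distribution of the rank selected by a bilevel adapter.

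**Spectral Estimation with Held-Out Data.** Perry (2009) analyzes cross-validated truncation of the SVD. Tuning a single penalty for prediction can select the wrong model, as Leng et al. (2006) prove for the lasso and Bunea et al. (2011) observe for the nuclear norm. Eigenvalues are refitted on a second sample by Abadir et al. (2014) and Lam (2016), and Bartz (2016) adds an isotonic correction. Our Stiefel solution is a singular-value analogue of that estimator. Our oblique solution is essentially the weighted thresholding of Chen et al. (2013), with every threshold tuned on held-out data.

**Random Walks in Model Selection.** The closest precedent is Woodroofe (1982), who describes the superfluous parameters chosen by AIC-type criteria through generalized arcsine laws. His walk has negative drift, and about one superfluous parameter results. Ours has no drift. We use the classical link between isotonic regression and partial sums (Barlow et al., 1972), and the argmax method familiar from cube-root asymptotics (Kim & Pollard, 1990). To our knowledge, the exponent $1/7$ and its limit law are new.

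## 3 Rank Selection via Bilevel Optimization

Let $2\le r\le n$, let $\mathcal B=(U,V)$ with $U,V\in\mathbb R^{n\times r}$, and let $\Psi(\mathcal B,s)=U\operatorname{diag}(s)V^\top$. The problem of Zangrando et al. (2025) is

$$
\min_{s\ge\varepsilon,\ \|s\|_1\le\tau+r\varepsilon} f_1(\mathcal B^*(s),s)\qquad\text{s.t.}\qquad \mathcal B^*(s)\in\operatorname*{arg\,min}_{\mathcal B\in\mathcal V}f_2(\mathcal B,s). \tag{1}
$$

Here $\mathcal V$ imposes no constraint, unit columns, or orthonormal columns. Their basic formulation has $\varepsilon=0$, and they add the floor $\varepsilon>0$ for numerical stability. We take $\varepsilon=0$ except in Section 5.

The **selected rank** $\hat r$ is the number of singular values of the optimal adapter that exceed $\varepsilon$. If there are several global solutions, our results hold for every measurable choice.

Except in Section 7.2, we work with

$$
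f_i(\mathcal B,s)=\tfrac12\|\Psi(\mathcal B,s)-Y_i\|_F^2,\qquad Y_i=X+Z_i,\qquad i=1,2, \tag{2}
$$

where $Z_1,Z_2$ are independent with i.i.d. standard Gaussian entries. The true update $X$ has rank $k<r$ and nonzero singular values $\theta_1\ge\dots\ge\theta_k$. We put $m=r-k$.

Up to constants, (2) is the squared loss of a linear layer with $N$ whitened inputs in each half and Gaussian label noise of variance $\sigma^2$. All weights are measured in units of $\sigma/\sqrt N$, so increasing the sample size scales $X$ and $\tau$ by $\sqrt N$.

Write $Y_2=\sum_{i\le n}y_ia_ib_i^\top$ for the SVD. Almost surely $y_1>\dots>y_n>0$. For $i\le r$, define

$$
\xi_i=a_i^\top Y_1b_i,\qquad \mu_i=a_i^\top Xb_i .
$$

Given $Y_2$, the vector $\xi$ of held-out scores has law $\mathcal N(\mu,I_r)$.

**Assumption 3.1** (Wide layers). We have $n\to\infty$ with $k\ge0$ fixed and $r=o(n)$. Moreover $\theta_i=\vartheta_i\sqrt n$ and $\tau=\bar\tau\sqrt n$, for fixed $\vartheta_1>\dots>\vartheta_k>1$ and $\bar\tau>0$.

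The condition $\vartheta_k>1$ says that each true component separates from the noise spectrum. The critical budget will be

$$
\tau_*=\sum_{i\le k}\big(\vartheta_i-\vartheta_i^{-1}\big).
$$

Every positive budget with $\tau\ge\|X\|_*$ satisfies $\bar\tau>\tau_*$.

## 4 Closed-Form Solution of the Lower Level

Let $\mathcal R(s)$ be the set of matrices $\sum_is_iu_iv_i^\top$ with unit vectors $u_i,v_i$.

**Theorem 4.1** (Range of an oblique adapter). *Let $s_1\ge\dots\ge s_r\ge0$. A matrix belongs to $\mathcal R(s)$ if and only if it has rank at most $r$ and its leading singular values $x_1\ge\dots\ge x_r$ satisfy*

$$
|s_1-x_1|\le\sum_{i\ge2}(s_i-x_i),\qquad \sum_{i\ge j}(s_i-x_i)\ge0\quad(3\le j\le r). \tag{3}
$$

This is an explicit instance of Horn's problem for singular values (see Fulton, 2000). The inequalities mirror those of Thompson (1977) for diagonals, and the positive semidefinite analogue is the Schur–Horn theorem for frames (Antezana et al., 2007). Appendix A gives a direct proof and derives the following reduction, in which $y=(y_1,\dots,y_r)$.

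**Proposition 4.2.** *For each of the three constraints and every $s\ge0$, the lower-level adapter is unique and has the form $\sum_{i\le r}x_i(s)a_ib_i^\top$. The upper-level objective is $\frac12\|x(s)-\xi\|^2$ plus a constant. Moreover:*

1. *Without constraints, $x(s)=(y_1,\dots,y_q,0,\dots,0)$ with $q=|\operatorname{supp}s|$.*
2. *For Stiefel factors, $x(s)$ is the decreasing rearrangement of $s$.*
3. *For oblique factors, $x(s)$ ranges over $\{x\in\mathcal A:\|x\|_1\le\tau\}$ as $s$ ranges over the simplex, where*
$$\mathcal A=\{(y-\lambda)_+:\ |\lambda_1|\le\lambda_2\le\dots\le\lambda_r\}.$$
*In addition, $x(s)=s$ for every $s\in\mathcal A$.*

Thus, when $\varepsilon=0$, the rank $\hat r$ is also the least number of nonzero weights that produce the optimal adapter.

**Remark 4.3.** Without constraints, the upper-level objective is constant on $\{s>0\}$, so its gradient says nothing about the rank. A search over faces would maximize $\sum_{i\le q}y_i(2\xi_i-y_i)$. Under Assumption 3.1, the limits (8) below then give $\hat r=\#\{i:\vartheta_i>\sqrt3\}$ with probability tending to one, provided no $\vartheta_i$ equals $\sqrt3$. This is the known optimal truncation (Perry, 2009; Gavish & Donoho, 2014).

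## 5 Rank Selection with Stiefel Factors

Let $S_j=\zeta_1+\dots+\zeta_j$ be a standard Gaussian random walk, and let

$$
J_{m,\varepsilon}=\operatorname*{arg\,max}_{0\le j\le m}\,(S_j-\varepsilon j).
$$

Sparre Andersen's theorem (Feller, 1971, Section XII.8) states that $J_{m,0}$ has the discrete arcsine law

$$
\mathbb P(J_{m,0}=j)=\binom{2j}{j}\binom{2m-2j}{m-j}4^{-m}. \tag{4}
$$

To compare $\hat r-k$ with this walk, we must show that the signal contributes little to the scores of the noise directions. Local laws give asymptotic estimates of this kind (Ding, 2020). The following bound is non-asymptotic and covers every index. Its proof is in Appendix B.

**Lemma 5.1.** *Let $k\ge1$, $\Delta>0$ and $E=\{y_k-\|Z_2\|\ge\Delta\}$. For every $i>k$,*

$$
\mathbb E[\mu_i^2\mathbf 1_E]\le 12k^2\theta_1^2/\Delta^4 .
$$

**Theorem 5.2** (Arcsine law). *For Stiefel factors, every local minimizer of the upper level is global and gives the same adapter. Let $d$ be the total variation distance between the laws of $\hat r-k$ and $J_{m,\varepsilon}$.*

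*(a) Under Assumption 3.1, if $\bar\tau>\tau_*$ and $\varepsilon=o(\sqrt n)$, then $d\to0$.*

*(b) For any $n$ and $r$, if $\theta_k\ge16\sqrt n$, $\varepsilon\le\theta_k/4$ and $\tau\ge\|X\|_*$, then*

$$
d\le\frac{8k\theta_1\sqrt m}{\theta_k^2}+(k+1)e^{-\theta_k^2/128}+e^{-(\tau-\|X\|_*)^2/(2r)}.
$$

*If $k=0$, then $d\le e^{-\tau^2/(2r)}$.*

The proof is in Appendix C. Fix a layer, a true update and a budget strictly above its nuclear norm, and take $\varepsilon=0$. Part (b) shows that $\hat r-k$ converges to the law (4) at rate $N^{-1/2}$, so more data does not help. With eight spare components, the limiting probability of the correct rank is $0.196$. The probability of keeping all eight is the same.

**Corollary 5.3** (Role of the floor). *In the setting of Theorem 5.2(a), with $\Phi$ the standard normal distribution function,*

$$
1-\sum_{j=1}^m\Phi(-\varepsilon\sqrt j)-o(1)\le\mathbb P(\hat r=k)\le\Phi(\varepsilon)+o(1).
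$$

*In particular, $\mathbb P(\hat r=k)\to1$ if and only if $\varepsilon\to\infty$.*

The floor is therefore a statistical parameter. A floor of three noise units, that is $3\sigma/\sqrt N$, recovers the rank with limiting probability above $0.998$, whatever the number of spare components.

## 6 Rank Selection with Oblique Factors

Set

$$
L=\Big(\frac4{3\pi}\Big)^{4/7}n^{1/7}.
$$

Let $B$ be a standard Brownian motion. For $t>0$, define

$$
H_t(c)=\max_{0\le u\le t}\Big(B(u)+\tfrac35u^{5/3}-cu\Big),
$$

$$
\Gamma(t)=2\int_0^\infty\Big(H_t(c)\mathbf 1\{c>t^{2/3}\}-H_1(c)\Big)\,dc+\frac43\int_0^tB(u)u^{-1/3}\,du-\frac8{35}t^{7/3}. \tag{5}
$$

The first integrand vanishes for all large $c$, so $\Gamma(t)$ is finite.

**Theorem 6.1** (The $n^{1/7}$ law). *Consider oblique factors under Assumption 3.1, with $\bar\tau>\tau_*$.*

*(a) If $m$ is fixed, then $\hat r-k$ converges in law to (4). If $m\to\infty$ and $m/L\to0$, then $(\hat r-k)/m$ converges in law to the density $1/(\pi\sqrt{t(1-t)})$ on $(0,1)$.*

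*(b) If $m/L\to T\in(0,\infty]$, then $\Gamma$ almost surely has a unique maximizer $\mathsf K_T$ among finite $t\in(0,T]$, and*

$$
\frac{\hat r-k}{L}\ \Longrightarrow\ \mathsf K_T .
$$

*The limit is not deterministic.*

The proof is in Appendix D, and the exponent can be read from one of its identities. If $K$ spurious components are kept, their total weight equals $S_K$, which is of order $\sqrt K$. Weighted thresholding cannot shrink the gaps between retained singular values. The total weight is therefore at least $\sum_{j\le K}(y_{k+j}-y_{k+K})$, which is of order $K^{5/3}n^{-1/6}$. The two quantities balance at $K\asymp n^{1/7}$.

The two constraints thus select the same law until the number of spare components reaches $n^{1/7}$. Beyond that point the oblique excess saturates, while the Stiefel excess keeps growing in proportion to $m$.

## 7 Small Budgets and General Networks

### 7.1 Budgets Below the Critical Value

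The condition $\bar\tau>\tau_*$ in both limit laws is sharp.

**Theorem 7.1.** *Under Assumption 3.1, let $\bar\tau<\tau_*$. Define $\alpha>0$ by $\sum_{i\le k}(\vartheta_i-\vartheta_i^{-1}-\alpha)_+=\bar\tau$, and suppose that no $\vartheta_i-\vartheta_i^{-1}$ equals $\alpha$. For both Stiefel and oblique factors, with probability tending to one,*

$$
\hat r=\#\{i\le k:\ \vartheta_i-\vartheta_i^{-1}>\alpha\}.
$$

The proof is in Appendix E. The budget alone therefore recovers the rank in a window just below $\tau_*$. This window depends on the unknown spectrum, and the true update is infeasible throughout it.

### 7.2 General Losses

Spurious ranks also appear outside model (2). Fix $n$, $r$ and one layer $\mathcal W_0$ of any network. Let $f_i$ be the average of a loss $\ell(\mathcal W_0+\Psi;z)$ over $N$ samples $z$, with all $2N$ samples i.i.d. and $\ell$ continuously differentiable in the weights.

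Suppose that the per-sample gradient at $\mathcal W_0$ has mean zero, as it does when the layer needs no adaptation. Suppose also that its covariance is finite and positive definite, with condition number $\kappa$. Let $p_N$ be the probability that $s=0$ is a local minimizer of the upper level. The budget $\tau>0$ may depend on the data.

**Theorem 7.2.** *For oblique or Stiefel factors, $\limsup_Np_N\le1/2$. For Stiefel factors, also $\limsup_Np_N\le r^{-1/(53\kappa)}$, and $\limsup_Np_N\le\binom{2r}r4^{-r}$ if $\kappa=1$.*

The proof is in Appendix F. No positive budget reliably switches off such a layer.

## 8 Conclusion

Above a critical budget, the rank selected by the bilevel problem is random and depends on the factor manifold. Orthonormal factors keep half of the spare components on average, and unit-norm factors keep at most of order $n^{1/7}$. For orthonormal factors, a floor of a few noise units removes the excess with high probability.

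These results concern exact solutions of (1), and they do not describe the iterates of an inexact solver. The spurious weights are small, so their cost is mainly in parameter count. Theorem 6.1 describes growth and need not be numerically accurate at current widths, since $L\approx2$ for $n=4096$. We leave open the tensor case and the limit laws for anisotropic losses.

## References

- K. Abadir, W. Distaso, F. Žikeš. Design-free estimation of variance matrices. *J. Econometrics* 181, 2014.
- M. Ahnouch, L. Elaachak. Spectral rank certification for foundation model adapters. arXiv:2608.15351, 2026.
- J. Antezana, P. Massey, M. Ruiz, D. Stojanoff. The Schur–Horn theorem for operators and frames with prescribed norms and frame operator. *Illinois J. Math.* 51, 2007.
- Arunan J. Tight sample complexity for low-rank adaptation: matching bounds and rank selection. arXiv:2607.27680, 2026.
- R. Barlow, D. Bartholomew, J. Bremner, H. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.
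- D. Bartz. Cross-validation based nonlinear shrinkage. arXiv preprint, 2016.
- F. Benaych-Georges, R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 2012.
- A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19, 2014.
- F. Bunea, Y. She, M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.* 39, 2011.
- K. Chen, H. Dong, K.-S. Chan. Reduced rank regression via adaptive nuclear norm penalization. *Biometrika* 100, 2013.
- X. Ding. High dimensional deformed rectangular matrices with applications in matrix denoising. *Bernoulli* 26, 2020.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
- W. Fulton. Eigenvalues, invariant factors, highest weights, and Schubert calculus. *Bull. AMS* 37, 2000.
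- Y. Gao, V. Tan. Statistical inference for rank allocation in low-rank adaptation. arXiv:2607.20205, 2026.
- M. Gavish, D. Donoho. The optimal hard threshold for singular values is $4/\sqrt3$. *IEEE Trans. Inf. Theory* 60, 2014.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- J. Kim, D. Pollard. Cube root asymptotics. *Ann. Statist.* 18, 1990.
- C. Lam. Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.* 44, 2016.
- C. Leng, Y. Lin, G. Wahba. A note on the lasso and related procedures in model selection. *Statist. Sinica* 16, 2006.
- P. Perry. Cross-validation for unsupervised learning. arXiv:0909.3052, 2009.
- R. Qiang, R. Zhang, P. Xie. BiLoRA: A bi-level optimization framework for overfitting-resilient low-rank adaptation of large pre-trained models. arXiv:2403.13037, 2024.
- R. C. Thompson. Singular values, diagonal elements, and convexity. *SIAM J. Appl. Math.* 32, 1977.
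- M. Woodroofe. On model selection and the arc sine laws. *Ann. Statist.* 10, 1982.
- E. Zangrando, S. Venturini, F. Rinaldi, F. Tudisco. dEBORA: Efficient bilevel optimization-based low-rank adaptation. *ICLR*, 2025.
- Q. Zhang et al. AdaLoRA: Adaptive budget allocation for parameter-efficient fine-tuning. *ICLR*, 2023.

## A Proofs of Theorem 4.1 and Proposition 4.2

**Necessity of (3).** Let $P=\sum_is_iu_iv_i^\top$, and let $P_j$ be the sum of the terms with $i<j$. Mirsky's inequality gives

$$
\sum_i|\sigma_i(P)-\sigma_i(P_j)|\le\|P-P_j\|_*\le\sum_{i\ge j}s_i .
$$

For $j=2$ this is the first inequality of (3). For $j\ge3$ it implies the others, because $P_j$ has rank less than $j$.

**Sufficiency.** We first show, for two summands, that

$$
\mathcal R(a',b')\subseteq\mathcal R(a,b)\quad\text{if }a'+b'\le a+b\text{ and }|a'-b'|\ge|a-b|. \tag{6}
$$

Two left vectors lie in a plane, and so do two right vectors, so it suffices to treat $n=2$. Every real linear map of $\mathbb C$ can be written uniquely as $z\mapsto\frac12(pz+q\bar z)$. For unit $u,v$, the map $uv^\top$ has $(p,q)=(u\bar v,uv)$, and this pair ranges over the whole torus. Hence $\mathcal R(a,b)$ is described by $|p|,|q|\in[\,|a-b|,a+b\,]$, which proves (6).

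Now assume (3). Put $D=\sum_{i\ge2}(s_i-x_i)$ and $c=(D+s_1-x_1)/2\in[0,D]$. The decreasing vector

$$x'=(x_1+c,\,x_2+c,\,x_3,\dots,x_r)$$

has the same sum as $s$, and its tail sums are at most those of $s$. So $x'$ majorizes $s$. By the Hardy–Littlewood–Pólya lemma, $s$ is obtained from $x'$ by finitely many moves, each of which preserves the sum of two entries and reduces their absolute difference. By (6), $\mathcal R(x)\subseteq\mathcal R(x')\subseteq\mathcal R(s)$. The given matrix lies in $\mathcal R(x)$ by its SVD. ∎

**Proof of Proposition 4.2.** In each case, the set of adapters with weights $s$ is invariant under left and right orthogonal transformations. Von Neumann's inequality gives $\langle P,Y_2\rangle\le\sum_i\sigma_i(P)y_i$. Since the $y_i$ are distinct and positive, equality forces $P=\sum_i\sigma_i(P)a_ib_i^\top$. Thus $x(s)$ is a nearest point to $y$ among the attainable vectors of singular values. This gives the form of the upper-level objective, together with parts 1 and 2.

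For part 3, order $s$ decreasingly. The cone $\Lambda=\{|\lambda_1|\le\lambda_2\le\dots\le\lambda_r\}$ is generated by $(\pm1,1,\dots,1)$ and the indicators of $\{i\ge j\}$ for $j\ge3$. So (3) says that $\langle\lambda,x-s\rangle\le0$ for all $\lambda\in\Lambda$.

Project $y$ onto the polytope of all $x\ge0$, ordered or not, that satisfy (3). By the KKT conditions, a feasible $x$ is the projection exactly when

$$
x=(y-\lambda)_+\quad\text{and}\quad\langle\lambda,x-s\rangle=0\qquad\text{for some }\lambda\in\Lambda .
$$

Such an $x$ is automatically decreasing, so it equals $x(s)$. Therefore $x(s)\in\mathcal A$. Also $\|x(s)\|_1\le\|s\|_1$, because $(1,\dots,1)\in\Lambda$. Conversely, if $s\in\mathcal A$, then $x=s$ satisfies the conditions. ∎

We record a sufficient condition for membership in $\mathcal A$.

**(M)** If $x\ge0$ has support $\{1,\dots,q\}$ and $y_i-x_i$ is nonnegative and nondecreasing on it, then $x\in\mathcal A$.

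To see this, take $\lambda_i=y_i-x_i$ for $i\le q$ and $\lambda_i=y_1$ for $i>q$.

## B Proof of Lemma 5.1 and Spectral Estimates

**Proof of Lemma 5.1.** Multiply the pairs $(a_l,b_l)$ by independent uniform signs, and put $M_{pq}=a_p^\top Xb_q$. When $X=0$, the two frames are Haar distributed and independent of each other and of the singular values. In general, the likelihood ratio is proportional to $e^{\langle X,Y_2\rangle}$. So, given $y_1,\dots,y_n$, the frames have density proportional to $\exp(\sum_ly_lM_{ll})$ with respect to Haar measure. Write $\mathbb E_y$ for this conditional expectation.

Fix $j\le k<i$ and $\eta=\pm1$. Let $D$ be the derivative along the Haar-preserving rotation given by

$$Da_j=a_i,\qquad Da_i=-a_j,\qquad Db_j=\eta b_i,\qquad Db_i=-\eta b_j.$$

With $R=R_{j,\eta}=M_{ij}+\eta M_{ji}$, we have

$$
DM_{jj}=R,\qquad DM_{ii}=-\eta R,\qquad DR=-2M_{jj}+2\eta M_{ii}.
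$$

In particular $|DR|\le4\theta_1$. Integration by parts gives, for $p=1,3$,

$$
(y_j-\eta y_i)\,\mathbb E_yR^{p+1}=-p\,\mathbb E_y[R^{p-1}DR]\le4p\theta_1\,\mathbb E_yR^{p-1}.
$$

Hence $\mathbb E_yR^4\le48\theta_1^2/\Delta^2$ on the event $\{y_k-y_{k+1}\ge\Delta\}$. This event contains $E$, because $y_{k+1}\le\|Z_2\|$.

The leading $k\times k$ block $M_0$ of $M$ is $\operatorname{diag}(y_1,\dots,y_k)$ minus a compression of $Z_2$. On $E$ it therefore satisfies $\|M_0^{-1}\|\le1/\Delta$. Since $M$ has rank $k$, the Schur complement of $M_0$ vanishes, and

$$
|\mu_i|=|M_{i,1:k}\,M_0^{-1}M_{1:k,i}|\le\frac1{2\Delta}\sum_{j\le k}(M_{ij}^2+M_{ji}^2)=\frac1{4\Delta}\sum_{j\le k}\sum_{\eta=\pm1}R_{j,\eta}^2 .
$$

Minkowski's inequality gives $\|\mu_i\mathbf 1_E\|_{L^2}\le\sqrt{12}\,k\theta_1/\Delta^2$. ∎

**Coupling.** The total variation distance between $\mathcal N(v,I)$ and $\mathcal N(0,I)$ is at most $\|v\|/\sqrt{2\pi}$. Take a maximal coupling conditionally on $Y_2$ and apply the lemma. This gives a standard Gaussian vector $\zeta\in\mathbb R^m$ with

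$$
\mathbb P\big(E\cap\{(\xi_{k+1},\dots,\xi_r)\ne\zeta\}\big)\le2k\theta_1\sqrt m/\Delta^2 . \tag{7}
$$

For $k=0$ we take $\zeta=\xi$. We extend $\zeta$ to an infinite i.i.d. sequence, and $S_j$ denotes its partial sums.

**Results used.** Let $z_1\ge\dots\ge z_n$ be the singular values of $Z_2$. We write w.h.p. for "with probability tending to one".

- The standard Gaussian bounds are $\mathbb P(z_1>2\sqrt n+t)\le e^{-t^2/2}$ and $\mathbb P(\max_{j\le J}S_j\ge t)\le e^{-t^2/(2J)}$, for $t\ge0$.
- Write $X=\sum_l\theta_lp_lq_l^\top$. Under Assumption 3.1, for $i,l\le k$, we have $y_i/\sqrt n\to\vartheta_i+\vartheta_i^{-1}$, and both $\langle a_i,p_l\rangle^2$ and $\langle b_i,q_l\rangle^2$ tend to $\delta_{il}(1-\vartheta_i^{-2})$ (Benaych-Georges & Nadakuditi, 2012).
- Define $\chi_j$ by $\int_{\chi_j}^2\pi^{-1}\sqrt{4-u^2}\,du=j/n$. For each fixed $c>0$, w.h.p. $|z_j^2/n-\chi_j^2|\le n^{-2/3+c}$ for all $j\le n/2$ (Bloemendal et al., 2014, Theorem 2.10).

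**Consequences under Assumption 3.1.** If $k\ge1$, the event $E$ holds w.h.p. when $\Delta$ is a small multiple of $\sqrt n$. The bound (7) is then $O(\sqrt{m/n})$, so $(\xi_{k+1},\dots,\xi_r)=\zeta$ w.h.p. On $E$ we have $\mu_i\ge y_i-\|Z_2\|\ge\Delta$ for $i\le k$, which fixes the sign of $\mu_i$. Weyl's inequalities give $z_{j+2k}\le y_{k+j}\le z_j$. Hence, in probability,

$$
\frac{y_i}{\sqrt n}\to\vartheta_i+\frac1{\vartheta_i},\quad\frac{\xi_i}{\sqrt n}\to\vartheta_i-\frac1{\vartheta_i}\quad(i\le k),\qquad\frac{y_{k+1}}{\sqrt n},\ \frac{y_r}{\sqrt n}\to2,\qquad\frac1n\sum_{i>k}\xi_i^2\to0. \tag{8}
$$

Put $e_j=2\sqrt n-y_{k+j}$, which is an increasing sequence. As $j/n\to0$, we have $2-\chi_j\sim(3\pi j/4n)^{2/3}$. By the choice of $L$, this says that $\sqrt{Ln}\,(2-\chi_j)\sim(j/L)^{2/3}$.

On this scale the rigidity error is $O(n^{1/14-1/6+c})$, which tends to zero for $c=1/100$. The index shift by $2k$ changes $(j/L)^{2/3}$ by at most $(2k/L)^{2/3}$. So there is a sequence $\delta_n\to0$ such that w.h.p.

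$$
\big|\sqrt L\,e_j-(j/L)^{2/3}\big|\le\delta_n\big(1+(j/L)^{2/3}\big)\qquad\text{for all }1\le j\le\max(m,\sqrt n). \tag{9}
$$

## C Proofs of Theorem 5.2 and Corollary 5.3

We use the following form of a classical fact about isotonic regression.

**Lemma C.1.** *Let $v\in\mathbb R^J$ have partial sums $V_j$, with $V_0=0$, and put $h(c)=\max_{0\le j\le J}(V_j-cj)$. The maximum of $2\langle v,w\rangle-\|w\|^2$ over $w_1\ge\dots\ge w_J\ge0$ is $2\int_0^\infty h(c)\,dc$. The maximizer has $\|w\|_1=h(0)$, and its support size is the first maximizer of $V_j$.*

*Proof.* Encode $w$ by $\nu(c)=\#\{i:w_i>c\}$. The objective equals $2\int_0^\infty(V_{\nu(c)}-c\nu(c))\,dc$. The integrand is maximized pointwise by $\nu(c)=-h'(c+)$, the first maximizer of $V_j-cj$. This function is nonincreasing, right-continuous and eventually zero, so it encodes a feasible $w$. That $w$ has support size $\nu(0)$ and $\|w\|_1=\int_0^\infty\nu=h(0)$. It is unique by strict concavity. ∎

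**Proof of Theorem 5.2.** By Proposition 4.2, the upper-level objective is symmetric in $s$ and strictly convex on the convex set of decreasing feasible vectors. This proves the claim on local minimizers.

Put $\Xi_j=\xi_1+\dots+\xi_j$, and apply Lemma C.1 with $v_i=\xi_i-\varepsilon$ and $w_i=s_i-\varepsilon$. If $\max_j\Xi_j\le\tau$, the resulting vector respects the budget, and $\hat r$ is the first maximizer of $\Xi_j-\varepsilon j$. Therefore $\hat r-k=J_{m,\varepsilon}$ whenever

$$
\max_j\Xi_j\le\tau,\qquad \xi_i>\varepsilon\ \ (i\le k),\qquad(\xi_{k+1},\dots,\xi_r)=\zeta .
$$

In case (a), the last two conditions hold w.h.p. by Appendix B. So does the first, since $\max_j\Xi_j=\Xi_k+O_{\mathbb P}(\sqrt m)$ and $\Xi_k/\sqrt n\to\tau_*$.

In case (b), we have $\sum_{i\le j}\mu_i\le\|X\|_*$ for every $j$, and $\xi-\mu$ is standard Gaussian. So the first condition fails with probability at most $e^{-(\tau-\|X\|_*)^2/(2r)}$. This settles $k=0$.

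For $k\ge1$, take $\Delta=\theta_k/2$. Since $y_k\ge\theta_k-\|Z_2\|$,

$$
\mathbb P(E^c)\le\mathbb P(\|Z_2\|>\theta_k/4)\le e^{-\theta_k^2/128}.
$$

On $E$ we have $\mu_i-\varepsilon\ge\theta_k/4$ for $i\le k$. The second condition then fails with probability at most $ke^{-\theta_k^2/32}$, and (7) controls the third. ∎

**Proof of Corollary 5.3.** Up to a null set, $\{J_{m,\varepsilon}=0\}=\{S_j\le\varepsilon j\text{ for all }j\le m\}$. The term $j=1$ gives the upper bound, and a union bound gives the lower bound. ∎

## D Proof of Theorem 6.1

Let $\mathbf 1_J\in\mathbb R^m$ be the indicator of $\{1,\dots,J\}$, and let $g^J_i=(e_J-e_i)_+$. Define $\mathcal T_0=\{0\}$ and

$$
\mathcal T_J=\{g^J+w:\ w_1\ge\dots\ge w_J\ge0,\ w_i=0\text{ for }i>J\},\qquad\mathcal T=\bigcup_{J=0}^m\mathcal T_J .
$$

An element of $\mathcal T$ with support size $K$ belongs to $\mathcal T_K$. Let $\hat x$ be any maximizer over $\mathcal T$ of

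$$Q(x)=2\langle\zeta,x\rangle-\|x\|^2,$$

and let $K$ be its support size.

**Step 1: two optimality conditions.** For $K\ge1$ and small $h>0$, both vectors $\hat x\pm h\mathbf 1_K$ lie in $\mathcal T_K$. Hence

$$
S_K=\|\hat x\|_1\ge\sum_{i\le K}(e_K-e_i). \tag{10}
$$

This is trivially true for $K=0$.

Next, let $\max(K,1)\le R\le m$, and put $\omega=e_R-e_1$ and $\bar S=\max_{j\le R}|S_j|$. For $1\le J\le R$ and $h\ge0$, let $z=g^J+h\mathbf 1_J$. Then $\hat x+z\in\mathcal T_{\max(J,K)}$, so $2\langle\zeta-\hat x,z\rangle\le\|z\|^2$.

By (10), $\langle\zeta-\hat x,\mathbf 1_j\rangle\ge S_j-S_K\ge-2\bar S$ for $j\le R$. Also $g^J=\sum_{j<J}(e_{j+1}-e_j)\mathbf 1_j$. It follows that

$$
2h(S_J-S_K)-4\bar S\omega\le2Rh^2+2R\omega^2 .
$$

Take $h=(S_J-S_K)_+/(2R)$, maximize over $J$, and recall that $S_K\ge0$. With $\rho=\sqrt R\,\omega$, we obtain

$$
\frac1R\Big(\max_{0\le j\le R}S_j-S_K\Big)^2\le8\rho\,\frac{\bar S}{\sqrt R}+4\rho^2 . \tag{11}
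$$

**Step 2: reduction to $\mathcal T$.** We have $\mathcal A\subseteq\mathbb R^k\times\mathcal T$. Indeed, suppose that the last $m$ coordinates of $(y-\lambda)_+$ have support size $J\ge1$. Subtracting $g^J$ leaves $y_{k+J}-\lambda_{k+i}$ for $i\le J$, which is positive and nonincreasing.

Work on the event $(\xi_{k+1},\dots,\xi_r)=\zeta$. The nearest points to $\xi$ in $\mathbb R^k\times\mathcal T$ are exactly the vectors $x=(\xi_1,\dots,\xi_k,\hat x)$. By (10), $\|\hat x\|_1\le\max_{j\le m}S_j=o_{\mathbb P}(\sqrt n)$. By (8),

$$
\frac{y_i-x_i}{\sqrt n}\to\frac2{\vartheta_i}\quad(i\le k),\qquad\frac{y_{k+1}-x_{k+1}}{\sqrt n}\to2,\qquad\frac{\|x\|_1}{\sqrt n}\to\tau_*<\bar\tau .
$$

The first $k+1$ limits are positive and strictly increasing. On the rest of the support, $y_i-x_i$ is nondecreasing because $\hat x\in\mathcal T_K$. By (M), all these nearest points are feasible w.h.p., and they are then exactly the solutions of the upper level. It remains to study $K=\hat r-k$.

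**Step 3: part (a).** If $m=o(L)$, take $R=m$ in (11). By (9), $\rho\to0$ in probability, so

$$\Big(\max_{0\le j\le m}S_j-S_K\Big)\Big/\sqrt m\to0\quad\text{in probability}.$$

For fixed $m$, the $S_j$ are almost surely distinct, so $K=J_{m,0}$ w.h.p. For $m\to\infty$, Donsker's theorem shows that any joint limit of the rescaled walk and $K/m$ consists of a Brownian motion and a maximizer of it on $[0,1]$. That maximizer is almost surely unique and has the arcsine density.

From now on, assume $m/L\to T\in(0,\infty]$.

**Step 4: $K/L$ is tight in $(0,\infty)$.** Suppose that (9) holds, $K\ge L$, and $n$ is large. Then (10) gives

$$
S_K\ge\lfloor K/8\rfloor\,(e_K-e_{\lfloor K/8\rfloor})\ge\tfrac1{20}\sqrt L\,(K/L)^{5/3}.
$$

Split the range of $K$ dyadically and use the maximal inequality. For $A\ge1$,

$$
\limsup_n\mathbb P(K\ge AL)\le\sum_{l\ge0}\exp\big(-(2^lA)^{7/3}/1600\big),
$$

which tends to zero as $A\to\infty$.

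For the lower bound, fix $0<\delta<\min(T,1)$ and take $R=\lfloor\delta L\rfloor$. By (9), $\rho\to\delta^{7/6}$. On $\{K\le\delta R\}$ we have $S_K\le\max_{j\le\delta R}S_j$. By (11) and Donsker's theorem,

$$
\limsup_n\mathbb P(K\le\delta R)\le\mathbb P\Big(\big(\max_{[0,1]}B-\max_{[0,\delta]}B\big)^2\le8\delta^{7/6}\max_{[0,1]}|B|+4\delta^{7/3}\Big).
$$

The right side tends to zero as $\delta\to0$, since $\max_{[0,1]}B>0$ almost surely.

**Step 5: convergence of the objective.** The integer $K$ maximizes $Q_J=\max_{\mathcal T_J}Q$ over $0\le J\le m$. Define, with linear interpolation and value zero at the origin,

$$
B_n(j/L)=\frac{S_j}{\sqrt L},\qquad\gamma_n(j/L)=\sqrt L\,e_j,\qquad W_n(j/L)=\frac1{\sqrt L}\sum_{i\le j}(\zeta_i+e_i).
$$

Put $H^n_t(c)=\max_{0\le u\le t}(W_n(u)-cu)$. Apply Lemma C.1 to $v=\zeta-g^J$, and change variables by $c\mapsto\sqrt L(c+e_J)$. For $t=J/L$, this gives

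$$
Q_J=2\int_{\gamma_n(t)}^\infty H^n_t(c)\,dc+2\sum_{j<J}S_j(e_{j+1}-e_j)-\sum_{i\le J}(e_J-e_i)^2 . \tag{12}
$$

Let $\Gamma_n(J/L)=Q_J-2\int_0^\infty H^n_1(c)\,dc$. The subtracted term is finite and does not depend on $J$.

By Step 4, Donsker's theorem and (9), every subsequence has a further subsequence along which $(K/L,B_n,\gamma_n)$ converges in law. By Skorokhod's representation, we may assume that almost surely $K/L\to K^*\in(0,\infty)$, while $B_n\to B$ and $\gamma_n(u)\to u^{2/3}$ locally uniformly. Then $W_n(u)\to B(u)+\frac35u^{5/3}$ locally uniformly.

Fix $0<\delta\le1\le A$. If $c>\delta^{-1}\sup_{[0,A]}|W_n|$, then $W_n(u)-cu<0$ on $[\delta,A]$. For such $c$, we have $H^n_t(c)=H^n_1(c)$ for all $t\in[\delta,A]$. The same holds for the limit process. So the difference of the two integrals in $\Gamma_n$ involves only a bounded range of $c$. It therefore converges, uniformly for $t\in[\delta,A]$, to the first term of (5), which is continuous in $t$.

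The first sum in (12) is a Stieltjes sum of $B_n$ against the increasing sequence $\gamma_n(j/L)$. It converges uniformly to $\int_0^tB(u)\,d(u^{2/3})$. The second sum converges uniformly to

$$\int_0^t(t^{2/3}-u^{2/3})^2\,du=\tfrac8{35}t^{7/3}.$$

Thus $\Gamma_n\to\Gamma$ uniformly on the grid points of each compact subset of $(0,\infty)$. It follows that $K^*$ maximizes $\Gamma$ among finite $t\in(0,T]$. In particular, a maximizer exists almost surely.

**Step 6: uniqueness.** Fix $0<\delta<q<q'<A<\infty$, and put

$$
D(B)=\max_{[q',A]}\Gamma-\max_{[\delta,q]}\Gamma,\qquad\phi(u)=(\min(u,A)-q)_+ .
$$

Replace $B$ by $B+\eta\phi$. For $t\in[\delta,q]$, the difference $\Gamma(t)-\Gamma(\delta)$ is unchanged, because the terms $H_1$ cancel. For $t\ge q'$, this difference increases in $\eta$ at rate at least $\frac43\int_q^{q'}\phi(u)u^{-1/3}du>0$, because $H_t(c)$ is nondecreasing in $\eta$.

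Hence $D(B+\eta\phi)=0$ for at most one $\eta$. By Fubini's theorem, $\mathbb P(D(B+\eta\phi)=0)=0$ for almost every $\eta$. By the Cameron–Martin theorem, the laws of $B$ and $B+\eta\phi$ are equivalent, so $\mathbb P(D(B)=0)=0$.

Two distinct maximizers would force $D(B)=0$ for some choice of parameters in the countable set $\mathbb Q\cup\{T\}$. So the maximizer $\mathsf K_T$ is almost surely unique. Every subsequential limit $K^*$ equals it, which proves the convergence.

Finally, passing to the limit in (10) gives $B(\mathsf K_T)\ge\frac25\mathsf K_T^{5/3}$ almost surely. No deterministic positive time has this property. ∎

## E Proof of Theorem 7.1

Put $\mu^*_i=\vartheta_i-\vartheta_i^{-1}$ for $i\le k$, and $\mu_i^*=0$ for $k<i\le r$. The vector $x^*=(\mu^*-\alpha)_+$ is the projection of $\mu^*$ onto $\{x\ge0:\|x\|_1\le\bar\tau\}$. Let $q\ge1$ be its support size, and let $x$ be the vector of singular values of the optimal adapter.

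The vector $\sqrt n\,x^*$ is feasible for Stiefel factors. By (M), it is also feasible w.h.p. for oblique factors, since $y_i/\sqrt n-x^*_i\to2/\vartheta_i+\alpha$ for $i\le q$. By (8), $\|\xi/\sqrt n-\mu^*\|\to0$ in probability. The projection inequality and the optimality of $x$ then give

$$
\|x/\sqrt n-x^*\|^2\le\|x/\sqrt n-\mu^*\|^2-\|x^*-\mu^*\|^2=o_{\mathbb P}(1).
$$

Hence $\hat r\ge q$ w.h.p.

Suppose that $\hat r>q$, and move a small amount of weight from coordinate $\hat r$ to coordinate $1$. This preserves feasibility for Stiefel factors. It also does so for oblique factors by (M), because $y_1-x_1>0$ w.h.p. Optimality then requires

$$\xi_1-x_1\le\xi_{\hat r}-x_{\hat r}\le\xi_{\hat r}.$$

Dividing by $\sqrt n$ gives $\alpha\le\mu^*_{q+1}+o_{\mathbb P}(1)$. Since $\mu^*_{q+1}<\alpha$, this has probability tending to zero. ∎

## F Proof of Theorem 7.2

Write $f_i=F_i(\Psi)$ and $G_i=-\sqrt N\,\nabla F_i(0)$. By the central limit theorem, $G_1$ and $G_2$ converge jointly to independent nondegenerate centered Gaussian matrices. So w.h.p. $G_2$ has distinct positive singular values. Let $a_i,b_i$ be its singular vectors, and put $\xi_i=a_i^\top G_1b_i$ and $\Xi_j=\sum_{i\le j}\xi_i$.

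Take Stiefel factors and $s=t\mathbf 1_j$, with $t\downarrow0$. A lower-level solution has the form $tP_t$, where $P_t$ lies in the compact set of partial isometries of rank $j$. Uniformly on this set,

$$
F_i(tP)=F_i(0)-tN^{-1/2}\langle G_i,P\rangle+o(t).
$$

Hence $P_t$ converges to the unique maximizer $\sum_{i\le j}a_ib_i^\top$ of $\langle G_2,\cdot\rangle$. The upper-level objective therefore changes by $-tN^{-1/2}\Xi_j+o(t)$. Local optimality of $s=0$ forces $\Xi_j\le0$ for all $j\le r$. For oblique factors, the same argument with $j=1$ forces $\Xi_1\le0$.

By the continuous mapping and portmanteau theorems, it suffices to bound the probabilities of these events for Gaussian $G_1,G_2$. Given $G_2$, the matrices $a_ib_i^\top$ are orthonormal. After rescaling, $\xi$ is therefore a centered Gaussian vector with covariance between $I$ and $\kappa I$. This gives the bound $1/2$, and (4) gives the bound for $\kappa=1$.

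For general $\kappa$, let $q=\lfloor\log_4r\rfloor+1$ and

$$
\varphi=\sum_{l=0}^{q-1}\big(2^{-l}\,\Xi_{4^l}\big)_+ .
$$

Each variable $2^{-l}\Xi_{4^l}$ has variance at least one, so $\varphi$ has conditional mean at least $q/\sqrt{2\pi}$. The vectors $2^{-l}\mathbf 1_{4^l}$ have Gram matrix $(2^{-|l-l'|})$, whose norm is at most $3$. Thus $\varphi$ is a $\sqrt{3\kappa q}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives

$$
\mathbb P(\Xi_j\le0\text{ for all }j\le r\mid G_2)\le\mathbb P(\varphi=0\mid G_2)\le e^{-q/(12\pi\kappa)}\le r^{-1/(53\kappa)},
$$

where the last step uses $12\pi\log4<53$. ∎
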